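# Learning with Sup-Norm Smooth Losses of Arbitrarily Many Outputs: VC Dimension with Convexity, Littlestone Dimension without

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy approximation applies to a convex loss of bounded curvature, however many values of the predictor that loss involves. We determine how much data such general losses require. Let $H$ be any class of functions bounded by one. Each observation is a loss that is Lipschitz and has a Lipschitz gradient in the sup norm, with fixed constants.

For convex losses, the minimax excess risk over $H$ from $n$ observations equals the worst-case Rademacher complexity of $H$, up to a power of $\ln n$. Without convexity one further term appears. It is given by the sequential fat-shattering dimension, and the bounds again match up to a power of $\ln n$. Neither result depends on the number of values that a loss involves.

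For the convex hull of a binary dictionary, the two rates are governed by the VC dimension and the Littlestone dimension respectively. For decision stumps the convex rate is $n^{-1/2}$ up to logarithms, while no method achieves a nonconvex rate better than $1/\ln n$.

## 1 Introduction

A learning method has to solve two problems. It must find a model with small loss on the data, and that loss must remain small on new data. For convex combinations of basic models, Zhang [22] gave a very general answer to the first problem. If the loss is a convex functional of curvature $M$, then $k$ greedy steps bring it within $O(M/k)$ of its minimum. The functional may couple any number of values of the predictor. The logarithm of the exponential loss, which [22] uses for boosting, couples all of them.

In this paper we ask whether the second problem has an equally general answer. Suppose that the loss of a single observation involves $K$ values of the predictor. This happens in multi-class and structured prediction, and in likelihoods with a normalizing constant. The number $K$ may be exponentially large or infinite.

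For $K=1$, the contraction principle [10] bounds the estimation error by the Rademacher complexity $r_n$ of the model class. Its vector versions pay for $K$. Maurer's inequality [14] leads to a Rademacher sum with $nK$ terms. For losses that are Lipschitz in the sup norm, Foster and Rakhlin [6] obtain a factor $\sqrt K$. The bounds of [11, 18] involve $\sqrt K\,r_{nK}$ and powers of $\ln(nK)$, so they too diverge with $K$. For Lipschitz losses this cannot be avoided. Indeed, empirical minimization of general convex losses can fail in high dimension [4, 5], even under Euclidean smoothness [5].

We show that smoothness in the sup norm removes $K$ altogether, and that the resulting rate depends on whether the loss is convex. For fixed Lipschitz and smoothness constants, for every class bounded by one, and up to powers of $\ln n$, the minimax excess risk is

$$
r_n\quad\text{for convex losses},\qquad\quad r_n+\sup_{\gamma>0}\gamma^2\sqrt{\frac{\min(\mathrm{sfat}(\gamma),n)}{n}}\quad\text{for all losses}.
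$$

Here sfat is the sequential fat-shattering dimension of [17], which extends the Littlestone dimension [12]. It was introduced for adversarial data, and the Littlestone dimension is also known to govern private learning [2]. In our problem it arises from independent data with no privacy constraint.

The proofs rest on two dimension-free facts about smooth functions on $\ell_\infty$.

- If the function is convex, then one probability measure nearly dominates all its gradients on the unit cube (Lemma 3.1).
- Even without convexity, the function is close to its tangent plane on average, under any bounded perturbation that rarely touches each given coordinate (Lemmas 3.3 and 3.4).

For quadratic functions, statements of this kind follow from Grothendieck's theorem [16]. Qualitative antecedents are the domination of weakly compact sets of measures [3] and the weak continuity of smooth functions on $c_0$ [8]. Our passage from Rademacher averages to covering numbers and back follows [6, 20]. Other borrowed arguments are credited where they occur.

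Section 2 sets up the problem, and Section 3 proves the bounds. Section 4 applies them to regression, boosting and density estimation. Section 5 concludes.

## 2 General setting

Let $H$ be a nonempty class of functions from a set $X$ to $[-1,1]$. The main example is the convex hull $\mathrm{co}(S)$ of a dictionary $S$. A *loss* is a differentiable function $f$ on $\mathbb R^X$ that depends on finitely many coordinates. Their number is unrestricted. We write $f\in\mathcal S(L,M)$ if

$$
\|\nabla f(u)\|_1\le L,\qquad \|\nabla f(u)-\nabla f(v)\|_1\le M\|u-v\|_\infty\qquad\text{for all }u,v. \tag{1}
$$

We call $M$ the curvature. The convex members of $\mathcal S(L,M)$ form the family $\mathcal C(L,M)$.

Let $P$ be a distribution on a family $\mathcal L$ of losses, and write $Pf(h)=E_{f\sim P}f(h)$. A learner sees $n$ independent draws from $P$, with empirical distribution $P_n$, and returns $\hat h\in H$. Define

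$$
\mathcal E_n(\mathcal L)=\inf_{\hat h}\sup_P\Big(E\,Pf(\hat h)-\inf_{h\in H}Pf(h)\Big),\qquad
R_n(\mathcal L)=\sup_{f_1,\dots,f_n\in\mathcal L}E\sup_{h\in H}\frac1n\sum_{i=1}^n\sigma_if_i(h),
$$

where the $\sigma_i$ are independent random signs. We take $P$ finitely supported to avoid measurability questions. Let $r_n$ be the value of $R_n$ for the evaluations $h\mapsto h(x)$. This is the usual worst-case Rademacher complexity of $H$.

Losses $f_1,\dots,f_d$ are *$\gamma$-shattered* at levels $y_1,\dots,y_d$ if for each $\tau\in\{\pm1\}^d$ some $h\in H$ has $\tau_t(f_t(h)-y_t)\ge\gamma$ for all $t$. The largest number of $\gamma$-shattered evaluations is $\mathrm{fat}(\gamma)$.

Next consider a complete binary tree of depth $d$ whose internal nodes carry labels $(x,y)\in X\times\mathbb R$. The tree is $\gamma$-shattered if for each path $\tau\in\{\pm1\}^d$, with labels $(x_t,y_t)$ along it, some $h\in H$ has $\tau_t(h(x_t)-y_t)\ge\gamma$ for all $t$. The largest such depth is $\mathrm{sfat}(\gamma)$. Put

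$$
q_n=\sup_{\gamma>0}\gamma^2\sqrt{\min(\mathrm{sfat}(\gamma),n)/n}.
$$

Two reductions widen the scope of (1).

First, suppose that (1) holds only on $[-2,2]^X$. Compose each coordinate with a map $\mathbb R\to[-2,2]$ that fixes $[-1,1]$ and whose derivative is bounded by one and 1-Lipschitz. This gives a member of $\mathcal S(L,L+M)$ that agrees with $f$ on the unit cube, although it may destroy convexity.

Second, our upper bounds on $R_n$ extend to functionals on the space of all bounded functions, with the dual norm in (1). It suffices to treat finite subclasses of $H$. Partition $X$ into finitely many cells on which these functions are almost constant, choose a point in each cell, and restrict the functionals to step functions.

The curvature in (1) controls all directions, whereas the constant of [22] controls only directions in $\mathrm{co}(S)$. Some strengthening of this kind is needed. Let $S$ consist of the indicators of single points of an infinite set, so that $r_n\le n^{-1/2}$. For finite sets $B$, the losses $\frac12\sum_{x\in B}u(x)^2$ have constant at most one in the sense of [22], and the losses $\max_{x\in B}u(x)$ are convex and 1-Lipschitz. In either family, $S$ shatters arbitrarily many losses with margin $1/4$. Hence $R_n$ does not tend to zero.

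## 3 Risk bounds

Throughout, $n\ge3$, and $c,C$ denote positive absolute constants that may change from line to line.

### 3.1 Preliminaries

The following proposition collects standard arguments.

**Proposition 3.1** *Let $\mathcal L\subset\mathcal S(L,M)$.*

*(a) $\mathcal E_n(\mathcal L)\le\sup_PE\sup_{h}(P-P_n)f(h)\le2R_n(\mathcal L)$.*

*(b) If $\mathcal L_0\subset\mathcal L$ and $\mathcal L_0=-\mathcal L_0$, then $\mathcal E_n(\mathcal L)\ge R_n(\mathcal L_0)/6$.*

*(c) If $d$ losses in $\mathcal L$ are $\gamma$-shattered, then $R_n(\mathcal L)\ge\frac\gamma2\sqrt{\min(d,n)/n}$.*

*Proof.* Part (a) follows from approximate empirical minimization and symmetrization. For the other parts, note that by Jensen's inequality, appending a term to a Rademacher sum cannot decrease its expected supremum.

For (b), take $f_1,\dots,f_n\in\mathcal L_0$ with Rademacher average $R$. List each three times, multiply the $3n$ entries by independent signs, and let $P$ be uniform on the list. A sum of three signs has mean absolute value $3/2$, so Jensen's inequality gives $E\inf_hPf(h)\le-R/2$. A learner sees at most $n$ entries, and the other signs are independent of its output. Thus $E\,Pf(\hat h)\ge-R_n(\mathcal L_0)/3$. Let $R$ tend to $R_n(\mathcal L_0)$.

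For (c), assume $d\le n$ and repeat each loss $k=\lfloor n/d\rfloor\ge n/(2d)$ times. By Khintchine's inequality, the expected supremum of the sum is at least $\gamma d\sqrt{k/2}$. □

Applying (c) to evaluations, and using the definition of $q_n$, we obtain

$$
\mathrm{fat}(\gamma)\le\frac{4nr_n^2}{\gamma^2}\ \ \text{if }\gamma>2r_n,\qquad\quad
\mathrm{sfat}(\gamma)\le\frac{nq_n^2}{\gamma^4}\ \ \text{if }\gamma^2>q_n. \tag{2}
$$

The linear losses $\langle a,\cdot\rangle$ with $\|a\|_1\le1$ have $R_n=r_n$, because the Rademacher average is convex in each coefficient vector.

We use two classical inequalities [10, 20]. Equip $\mathbb R^n$ with the norm $(n^{-1}\sum_iz_i^2)^{1/2}$. Call a set *$\eta$-separated* if its pairwise distances exceed $\eta$. Write $\mathrm{Rad}(T)=E\sup_{z\in T}n^{-1}\sum_i\sigma_iz_i$.

- **Dudley's bound.** Suppose that $T$ has diameter at most 2 and $\alpha\ge1/(4n)$. If for every $\eta\in(\alpha,2]$ all $\eta$-separated subsets of $T$ have log-cardinality at most $n\Gamma^2/\eta^2$, then $\mathrm{Rad}(T)\le C(\alpha+\Gamma\ln n)$.
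- **Sudakov's bound.** If $T$ is $\eta$-separated, then $\ln|T|\le Cn\ln n\cdot\mathrm{Rad}(T)^2/\eta^2$. The factor $\ln n$ comes from comparing Gaussian and Rademacher averages.

In proving the upper bounds of Theorems 3.1 and 3.2, we may assume that the sup-norm diameter $\Delta$ of $H$ is at least one. The case $\Delta=0$ is trivial. If $0<\Delta<1$, fix $h_0\in H$ and pass to $(H-h_0)/\Delta$. This divides $r_n$ by $\Delta$ and $q_n$ by $\Delta^2$. For $f\in\mathcal C(L,M)$, the function $f(h_0+\Delta y)/\Delta$ is again in $\mathcal C(L,M)$. For $f\in\mathcal S(1,1)$, the function $f(h_0+\Delta y)$ is the sum of an affine part, which contributes at most $r_n$, and a part $\Delta^2g(y)$. Here $g$ has curvature one and $\nabla g(0)=0$, so it agrees on the unit cube with a member of $\mathcal S(2,3)$. The bounds therefore transfer back to $H$.

When $\Delta\ge1$, one point is $\gamma$-shattered for every $\gamma<1/2$, and so

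$$
r_n,\ q_n\ \ge\ \frac1{4\sqrt n}. \tag{3}
$$

Once $f_1,\dots,f_n$ are fixed, we restrict all functions to the finitely many coordinates that these losses use.

### 3.2 Convex losses

Our first lemma says that a smooth convex loss cannot move much of its gradient onto sets that are very small for a certain fixed measure. The telescoping step in its proof is in the spirit of Pisier's martingale inequality [15].

**Lemma 3.1** *Let $f\in\mathcal C(L,M)$ be defined on $\mathbb R^K$, and let $p\ge1$ be an integer. There is a probability vector $\mu$ such that for all $u\in[-1,1]^K$,*

$$
\sum_x\big(|\partial_xf(u)|-2^{p+1}L\mu(x)\big)_+\le8\sqrt{LM/p}.
$$

*Proof.* Assume $f(0)=0$, and let $f^*$ be the convex conjugate. Then $f^*\ge0$. For $u$ in the cube, $f^*(\nabla f(u))=\langle\nabla f(u),u\rangle-f(u)\le2L$.

For all $a,b,u,v$, the curvature bound gives

$$
\begin{aligned}
f^*(a)+f^*(b)&\ge\langle a,u+v\rangle+\langle b,u-v\rangle-f(u+v)-f(u-v)\\
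&\ge\langle a+b,u\rangle-2f(u)+\langle a-b,v\rangle-M\|v\|_\infty^2 .
\end{aligned}
$$

Maximizing over $u$ and $v$, we get

$$
\frac{f^*(a)+f^*(b)}2-f^*\Big(\frac{a+b}2\Big)\ge\frac{\|a-b\|_1^2}{8M}. \tag{4}
$$

The left side of the claimed inequality is continuous in $(u,\mu)$ and convex in $\mu$. By the minimax theorem, it suffices to bound its expectation for a random $u$, with $\mu$ allowed to depend on the law of $u$. Put $a=\nabla f(u)$, and choose $\mu$ so that $L\mu(x)\ge E|a(x)|$ for all $x$.

Let $\bar a_m$ and $\bar a_m'$ be independent averages of $m$ independent copies of $a$. By (4),

$$
E\|\bar a_m-\bar a_m'\|_1^2\le8M\big(Ef^*(\bar a_m)-Ef^*(\bar a_{2m})\big).
$$

The right sides for $m=1,2,4,\dots,2^{p-1}$ sum to at most $16LM$. So one of these $m$ satisfies

$$
E\|\bar a_m-\bar a_m'\|_1\le4\sqrt{LM/p}. \tag{5}
$$

Fix $x$ and put $s=L\mu(x)$. Let $\zeta_1,\dots,\zeta_m$ be independent copies of $\zeta=a(x)-a'(x)$, where $a'$ is an independent copy of $a$. These variables are symmetric, so $E|\sum_l\zeta_l|\ge E\max_l|\zeta_l|$.

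For $z>2ms$, Markov's inequality gives $\Pr(|\zeta|>z)\le1/m$, and hence $\Pr(\max_l|\zeta_l|>z)\ge\frac m2\Pr(|\zeta|>z)$. Integrate over these $z$ and apply Jensen's inequality to $a'$:

$$
E|\bar a_m(x)-\bar a_m'(x)|\ge\tfrac12E(|\zeta|-2ms)_+\ge\tfrac12E(|a(x)|-3ms)_+ .
$$

Now sum over $x$, and use (5) and $3m\le2^{p+1}$. □

We will need a packing bound that is essentially linear in $\ln K$. The next lemma and its proof are a version of the separating-tree argument of Rudelson and Vershynin [19].

**Lemma 3.2** *Let $V\subset[-1,1]^K$ have pairwise sup-norm distances greater than $t\in(0,2]$. Put $k=\lceil\log_2\log_2(8K)\rceil$ and $\gamma=t/(4k+2)$. If $V$ $\gamma$-shatters at most $d$ coordinates, then $\ln|V|\le2d\ln(4K/\gamma)$.*

*Proof.* Let $N(V)$ count the pairs consisting of a set of coordinates and levels in $\gamma\mathbb Z$ at which $V$ $\gamma$-shatters that set. The empty pair is included. Then $N(V)\le(1+3K/\gamma)^d$. We prove $N(V)\ge\sqrt{|V|}$ by induction. The case $|V|=1$ is clear.

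If $|V|\ge2$, two independent uniform elements are distinct with probability at least $1/2$. At some coordinate $x$ they therefore differ by more than $t$ with probability at least $1/(2K)$. Let $m$ be a median of $h(x)$ for uniform $h\in V$. After a reflection if necessary, $\Pr(h(x)>m+t/2)\ge1/(8K)$.

Let $y_0$ be the point of $\gamma\mathbb Z$ in $(m,m+\gamma]$, and put $\pi_j=\Pr(h(x)\ge y_0+2j\gamma)$. Then $\pi_0\le1/2$ and $\pi_k\ge1/(8K)\ge2^{-2^k}$. Hence $\pi_{j+1}\ge\pi_j^2$ for some $j<k$. With $y=y_0+(2j+1)\gamma$, define

$$
V_+=\{h\in V:h(x)\ge y+\gamma\},\qquad V_-=\{h\in V:h(x)<y-\gamma\}.
$$

Both sets are nonempty, and $\sqrt{|V_+|}+\sqrt{|V_-|}\ge(\pi_j+\sqrt{1-\pi_j})\sqrt{|V|}\ge\sqrt{|V|}$.

A pair shattered by both sets cannot use the coordinate $x$. Adjoining $(x,y)$ to it gives a pair shattered by $V$ and by neither subset. Thus $N(V)\ge N(V_+)+N(V_-)$, which completes the induction. □

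**Theorem 3.1** *For every class $H$ of functions bounded by one, all $M\ge L>0$ and all $n\ge3$,*

$$
\frac{L\,r_n}6\ \le\ \mathcal E_n(\mathcal C(L,M))\ \le\ 2R_n(\mathcal C(L,M))\ \le\ C\sqrt{LM}\;r_n\ln^{7/2}n .
$$

*Proof.* The first two inequalities follow from Proposition 3.1, with linear losses in part (b).

For the last one, scale to $L=1$. Since $R_n\le2$, by (3) we may assume $M\le n$ and $C_1r_n\ln n\le1$, where $C_1$ is a large absolute constant. Fix $f_1,\dots,f_n\in\mathcal C(1,M)$ and $\varepsilon\in[C_1r_n\ln n,1]$. Let $t_j=2^j\varepsilon$, and let $J$ be the first index with $t_J\ge2$. Then $4^J\le Cn$.

For $0\le j<J$, put

$$
p_j=\lceil4^jM\rceil,\qquad\delta_j=2^{-p_j-1-j}/n .
$$

Let $\mu_j$ be the average of the $n$ measures that Lemma 3.1 assigns to $f_1,\dots,f_n$ with $p=p_j$. For every $i$ and every $u$ in the cube,

$$
\mu_j(B)\le\delta_j\quad\Longrightarrow\quad\sum_{x\in B}|\partial_xf_i(u)|\le9\cdot2^{-j}.
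$$

For $h,h'\in H$, let $B_j=\{x:|h(x)-h'(x)|>t_j\}$. Pointwise, $|h-h'|\le t_0+\sum_{j<J}t_j1_{B_j}$. Integrating the gradient along the segment from $h$ to $h'$ shows that

$$
\mu_j(B_j)\le\delta_j\ \text{ for all }j<J\quad\Longrightarrow\quad\max_i|f_i(h)-f_i(h')|\le(1+9J)\varepsilon. \tag{6}
$$

Let $G\subset H$, with $|G|\ge2$, have loss vectors $(f_i(h))_{i\le n}$ that are $(1+9J)\varepsilon$-separated. These vectors lie in a cube of side 2, so $\ln|G|\le Cn\ln n$.

Draw $K_j=\lceil2\ln|G|/\delta_j\rceil$ points from $\mu_j$. By a union bound, some outcome $X_j$ meets every set $B_j$ that comes from a pair in $G$ and has measure greater than $\delta_j$. We have

$$
\ln K_j\le C(4^jM+\ln n)\le Cn^2.
$$

Take a maximal subset of $G$ whose sup-norm distances on $X_j$ exceed $t_j/2$. It induces a partition of $G$ into cells of diameter at most $t_j$ on $X_j$. Lemma 3.2 applies with $\gamma\ge ct_j/\ln n>2r_n$. By (2), the logarithm of the number of cells is at most

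$$
C\,\frac{nr_n^2\ln^2n}{4^j\varepsilon^2}\,(4^jM+\ln n).
$$

By (6), two distinct members of $G$ cannot share a cell for every $j$. Summing over $j$ gives $\ln|G|\le CMnr_n^2\ln^3n/\varepsilon^2$. Since $1+9J\le C\ln n$, Dudley's bound applies with $\alpha=Cr_n\ln^2n$ and $\Gamma=C\sqrt M\,r_n\ln^{5/2}n$. □

### 3.3 Nonconvex losses

Without convexity, the coordinates that matter can change completely from one base point to another. We therefore work at one base point at a time.

Call a random vector $Y\in\mathbb R^K$ *$(t,p)$-sparse* if $\|Y\|_\infty\le t$ and $\Pr(Y(x)\ne0)\le e^{-p}$ for every $x$. No independence is assumed, and $\|Y\|_\infty$ may always equal $t$. Taylor's formula then bounds the remainder only by $t^2/2$. The next lemma gains a factor $p$, in every dimension.

**Lemma 3.3** *Let $f$ on $\mathbb R^K$ have curvature at most one, and let $Y$ be $(t,p)$-sparse with $p\ge1$. For every $u$,*

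$$
\big|Ef(u+Y)-f(u)-\langle\nabla f(u),EY\rangle\big|\le Ct^2/p .
$$

*Proof.* Scale to $t=1$. With $K$ fixed, let $\beta(p)$ be the supremum of the left side over all admissible $f,u,Y$. Then $\beta(p)\le Ke^{-p}/2$, which tends to zero. It therefore suffices to prove

$$
\beta(p)\le\beta(2p)+C/p \tag{7}
$$

with $C$ independent of $K$.

Put $g(y)=f(u+y)-f(u)-\langle\nabla f(u),y\rangle$. Take $m=\lfloor e^{p/2}\rfloor$ independent copies $Y_1,\dots,Y_m$ of $Y$. Let $B$ be the set of coordinates where at least five copies are nonzero, and put $Y_l'=Y_l1_{B^c}$.

Given $Y_1$, each coordinate lies in $B$ with probability at most $(me^{-p})^4\le e^{-2p}$. Thus $Y_1'-Y_1$ is conditionally $(1,2p)$-sparse. Since $\|\nabla g(Y_1)\|_1\le1$,

$$
|Eg(Y_1')-Eg(Y_1)|\le\beta(2p)+e^{-2p}. \tag{8}
$$

Now fix all the copies, and define $\Phi(z)=g(\sum_lz_lY_l')$ on $\mathbb R^m$. We have $\|\sum_lz_lY_l'\|_\infty\le4\|z\|_\infty$, so $|\Phi(z)|\le8\|z\|_\infty^2$.

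Adding a uniform random element of $\{\pm s/\sqrt k\}^m$ to the argument of $\Phi$ changes its expectation by at most $8s^2/k$, because the linear term has mean zero. (This is the usual sampling estimate for smooth functions; compare [7].) Add $k$ independent such vectors and let $k\to\infty$. The central limit theorem and the boundedness of fourth moments give, for a standard Gaussian vector $\xi$,

$$
|E\Phi(z+s\xi)-\Phi(z)|\le8s^2. \tag{9}
$$

Take $s^2=4/p$. Noise of this size hides a unit shift in a random coordinate, as in sparse signal detection [9]. Precisely, the chi-square divergence of $\frac1m\sum_lN(e_l,s^2I)$ from $N(0,s^2I)$ equals

$$
(e^{1/s^2}-1)/m\le2e^{-p/4}.
$$

Also $E\Phi(s\xi)^2\le64s^4E\|\xi\|_\infty^4\le Cs^4\ln^2(2m)\le C$. By the Cauchy–Schwarz inequality, the means of $\Phi$ under these two laws differ by at most $Ce^{-p/8}$. Applying (9) at $0$ and at each $e_l$ gives

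$$
\Big|\frac1m\sum_lg(Y_l')\Big|=\Big|\frac1m\sum_l\Phi(e_l)\Big|\le16s^2+Ce^{-p/8}\le\frac Cp .
$$

The $Y_l'$ are exchangeable, so $|Eg(Y_1')|\le C/p$. Together with (8), this proves (7). □

We need a version for a sum of perturbations of different sizes. These cannot be treated one after another, since one summand may determine the support of the next. The remedy is to mix the rarer summands with independent copies of themselves.

**Lemma 3.4** *Let $f\in\mathcal S(1,1)$ and $J\ge1$. Let $0<t_0\le\dots\le t_J$, $p_1\ge32$ and $p_{j+1}\ge16p_j$. Suppose that $Y=Y^0+\dots+Y^J$, where $\|Y^0\|_\infty\le t_0$ and $Y^j$ is $(t_j,p_j)$-sparse for $j\ge1$. The joint law is arbitrary. For every $u$,*

$$
\big|Ef(u+Y)-f(u)-\langle\nabla f(u),EY\rangle\big|\le C^J\Big(t_0^2+\max_{j\ge1}\frac{t_j^2}{p_j}+t_Je^{-p_1/16}\Big).
$$

*Proof.* **Step 1: a decomposition.** Consider a random tuple $(U,Y^a,\dots,Y^J)$ with $\|U\|_\infty\le2t_a$ and $p_a\ge32$, together with a function $\phi:[-2t_a,2t_a]\to[-1,1]$. Take $m=\lceil e^{p_a/2}\rceil$ independent copies of the tuple, indexed by $l$.

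Let $T^j$ be $\sum_lY_l^j$ with each coordinate clipped to $[-t_j,t_j]$, and let $T=\sum_{j\ge a}T^j$. Define

$$
B=\Big\{x:\Big|\frac1m\sum_l\phi(U_l(x))-E\phi(U(x))\Big|>e^{-p_a/16}\Big\},\qquad U_l'=U_l1_{B^c}.
$$

Both $T$ and $B$ are symmetric functions of the copies. Hence, for any $v$,

$$
\begin{aligned}
Ef\Big(v+U+\sum_{j\ge a}Y^j\Big)-f(v)
={}&E\Big[f\Big(v+U_1+\sum_{j\ge a}Y_1^j\Big)-f(v+T+U_1')\Big]\\
&+E\Big[\frac1m\sum_lf(v+T+U_l')-f(v+T)\Big]\\
&+E\big[f(v+T)-f(v)\big].
\end{aligned} \tag{10}
$$

In the third term, each $T^j$ is $(4t_j,p_j/4)$-sparse, since $me^{-p_j}\le e^{-p_j/4}$.

In the first term, condition on the first copy. The first argument of $f$ is then fixed, and the second differs from it by

$$
-U_11_B+\sum_{j\ge a}(T^j-Y_1^j).
$$

A coordinate of $T^j-Y_1^j$ is nonzero with conditional probability at most $(m-1)e^{-p_j}\le\frac12e^{-p_j/4}$. The deviation that defines $B$ has conditional second moment at most $(m+3)/m^2\le4/m$. So a coordinate lies in $B$ with conditional probability at most $4e^{-3p_a/8}\le\frac12e^{-p_a/4}$.

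Merge $-U_11_B$ into the summand $j=a$. Up to sign, both outer terms of (10) are then averages of increments of $f$ from a fixed point, under sums of $(4t_j,p_j/4)$-sparse vectors with $a\le j\le J$.

**Step 2: sparse summands only.** Under the weaker condition $p_1\ge2$, we show by induction on $J$ that

$$
\Big|Ef\Big(v+\sum_{j=1}^JY^j\Big)-f(v)\Big|\le b_J\theta,\qquad\theta=\max_j\frac{t_j^2}{p_j}+t_Je^{-p_1/2}, \tag{11}
$$

for all $v$, with $b_J\le C^J$. The case $J=1$ follows from Lemma 3.3 and $\|\nabla f\|_1\le1$.

For $J\ge2$, use (10) with $a=2$, $U=Y^1$ and $\phi(z)=1_{z\ne0}$. The outer terms involve $J-1$ summands. Their parameters satisfy the induction hypothesis, and their value of $\theta$ is at most $64\theta$.

For the middle term, fix all the copies and choose $l$ uniformly. Each coordinate of $U_l'$ is nonzero with probability at most $e^{-p_1}+e^{-p_2/16}\le e^{-p_1/2}$. Lemma 3.3 at the point $v+T$ bounds this term by $C\theta$. Thus we may take $b_J=128b_{J-1}+C$.

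**Step 3: the remaining summand.** Use (10) with $a=1$, $v=u+EY^0$ and $U=Y^0-EY^0$. Let $\phi(z)$ be $z/(2t_0)$ clipped to $[-1,1]$.

The average of the $U_l'$ has sup norm at most $2t_0e^{-p_1/16}$. Taylor's formula therefore bounds the middle term by $2t_0e^{-p_1/16}+2t_0^2$. The outer terms are bounded by (11) with parameters $(4t_j,p_j/4)$. Finally,

$$
|f(v)-f(u)-\langle\nabla f(u),EY\rangle|\le t_0^2/2+\sum_{j\ge1}t_je^{-p_j}.
$$

Adding these estimates proves the lemma. □

The sequential dimension supplies large subsets to which Lemma 3.4 applies. The next lemma is a real-valued, multiscale form of the "good sets" of Malliaris and Shelah [13].

**Lemma 3.5** *Let $G\subset H$ be finite and nonempty. Let $\gamma_j>0$ and $w_j>\ln2$ for $1\le j\le J$. There are a nonempty $V\subset G$ and $u\in[-1,1]^X$ such that*

$$
\ln|G|\le\ln|V|+\sum_jw_j\,\mathrm{sfat}(\gamma_j),
$$

*and a uniform $h\in V$ satisfies $\Pr(|h(x)-u(x)|\ge2\gamma_j)\le2e^{-w_j}$ for all $x$ and $j$.*

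*Proof.* Let $d_j(V)$ be the sequential dimension of $V$ at scale $\gamma_j$. Choose a nonempty $V\subset G$ that maximizes $\ln|V|-\sum_jw_jd_j(V)$. Comparison with $G$ gives the first claim. By maximality, every $V'\subset V$ with $|V'|>e^{-w_j}|V|$ has $d_j(V')=d_j(V)$.

Let $u(x)$ be a median of $h(x)$. The set $\{h\in V:h(x)\le u(x)\}$ then has dimension $d_j(V)$. If $\{h\in V:h(x)\ge u(x)+2\gamma_j\}$ had proportion greater than $e^{-w_j}$, it would have this dimension too. Joining the two trees under the root $(x,u(x)+\gamma_j)$ would give a deeper shattered tree, which is impossible. The lower tail is treated in the same way. □

**Theorem 3.2** *For every class $H$ of functions bounded by one and all $n\ge3$,*

$$
c\Big(r_n+\frac{q_n}{\ln n}\Big)\ \le\ \mathcal E_n(\mathcal S(1,1))\ \le\ 2R_n(\mathcal S(1,1))\ \le\ C(r_n+q_n)\ln^Cn .
$$

*For $\mathcal S(L,M)$, the lower bound holds with a factor $\min(L,M)$ and the upper bound with a factor $\max(L,M)$.*

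*Proof.* The last statement follows from the first by scaling.

**Upper bound.** Since $R_n\le2$, we may assume $q_n<1$. Fix $f_1,\dots,f_n\in\mathcal S(1,1)$ and $\varepsilon\in(q_n,1]$. Put

$$
\lambda_j=2^{2^j},\qquad t_j=\lambda_j\sqrt\varepsilon,\qquad p_j=\lambda_j^2\ln(8n).
$$

Let $J\ge1$ be the first index with $t_J>2$. By (3), $t_J\le4/\sqrt\varepsilon\le8n^{1/4}$ and $2^J\le C\ln n$. These parameters satisfy the conditions of Lemma 3.4. Its right side is at most $9C^J\varepsilon\le\kappa\varepsilon$, where $\kappa=C\ln^Cn\ge1$ does not depend on $\varepsilon$.

Let $G\subset H$ have $3\kappa\varepsilon$-separated loss vectors. Apply Lemma 3.5 with $\gamma_j=t_{j-1}/2$ and $w_j=p_j+\ln(8n)$. We have $\gamma_j^2\ge\varepsilon>q_n$ and $\gamma_j^4=\lambda_j^2\varepsilon^2/16$. So (2) gives

$$
\ln|G|\le\ln|V|+32J\ln(8n)\,\frac{nq_n^2}{\varepsilon^2}. \tag{12}
$$

Split $h-u$ into $Y^0+\dots+Y^J$ according to the size of its coordinates. The vector $Y^0$ keeps those of modulus below $t_0$, and $Y^j$ keeps those of modulus in $[t_{j-1},t_j)$. For uniform $h\in V$ and $j\ge1$, we have $\Pr(Y^j(x)\ne0)\le e^{-p_j}/(4n)$. Hence $Y^j$ is $(t_j,p_j)$-sparse even after conditioning on any subset of $V$ of proportion at least $1/(4n)$.

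Consider the remainders

$$
\rho_i(h)=f_i(h)-f_i(u)-\langle\nabla f_i(u),h-u\rangle.
$$

The set $\{h\in V:\rho_i(h)>\kappa\varepsilon\}$ has proportion less than $1/(4n)$, since otherwise conditioning on it would contradict Lemma 3.4. The same holds for $\{\rho_i<-\kappa\varepsilon\}$. Thus at least half of $V$ satisfies $\max_i|\rho_i(h)|\le\kappa\varepsilon$.

On this half, the vectors $(\langle\nabla f_i(u),h\rangle)_{i\le n}$ are $\kappa\varepsilon$-separated. They come from fixed linear losses, so their Rademacher average is at most $r_n$. Sudakov's bound, (3) and (12) give

$$
\ln|G|\le Cn(r_n+q_n)^2\ln^2n/\varepsilon^2 .
$$

Dudley's bound now applies with $\alpha=3\kappa q_n$ and $\Gamma=C\kappa(r_n+q_n)\ln n$.

**Lower bound.** Linear losses give $\mathcal E_n\ge r_n/6$. For the second term we build a smooth loss that follows a path down a tree. As in [5], it is a sum of bumps with disjoint supports.

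Take a $\gamma$-shattered tree of depth $d$, where $1\le d\le n$. Necessarily $\gamma\le1$. Let $h_\tau$ realize the path $\tau$, whose labels are $(x_t,y_t)$. Put $A=2\ln(2d)/\gamma$ and

$$
m_\tau(u)=-\frac1A\ln\sum_{t=1}^d\exp\big(-A\tau_t(u(x_t)-y_t)\big).
$$

This function belongs to $\mathcal S(1,A)$, and $m_\tau(h_\tau)\ge\gamma/2$. Also $m_\tau(u)\le\min_t\tau_t(u(x_t)-y_t)$. Two paths impose opposite signs at the node where they part. So for any $u$, at most one path has $m_\tau(u)>0$.

Fix a smooth function $\psi$ equal to 0 on $(-\infty,0]$ and to 1 on $[1/2,\infty)$. Define

$$
f_t(u)=b\sum_\tau\tau_t\,\psi\big(m_\tau(u)/\gamma\big),\qquad t=1,\dots,d.
$$

At each point, at most one summand has a nonzero value, gradient or Hessian. The gradient of $f_t$ therefore has norm at most $Cb/\gamma$, and its curvature is at most $Cb\ln(2d)/\gamma^2$. With $b=c\gamma^2/\ln n$, all the $\pm f_t$ lie in $\mathcal S(1,1)$.

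Since $f_t(h_\tau)=b\tau_t$, these $d$ losses are $b$-shattered. Proposition 3.1(b) and (c) give $\mathcal E_n\ge(b/12)\sqrt{d/n}$. Take the supremum over $\gamma$ and $d$. □

## 4 Examples

We now evaluate the two bounds in the three areas considered in [22]. The upper bounds apply to each of the losses mentioned. The lower bounds concern the worst case over a whole family of losses.

### 4.1 Regression

Let $H$ be the unit ball of a reproducing kernel Hilbert space whose kernel satisfies $k(x,x)\le1$. Then $r_n\le n^{-1/2}$. A $\gamma$-shattered tree of depth $d$ gives, for a random path $\tau$,

$$
\gamma d\le E\Big\|\sum_t\tau_tk(x_t,\cdot)\Big\|\le\sqrt d.
$$

Hence $\mathrm{sfat}(\gamma)\le\gamma^{-2}$ and $q_n\le n^{-1/2}$. Empirical minimization therefore has rate $n^{-1/2}$, up to logarithms, for all losses in $\mathcal S(1,1)$. This covers regression in which each response measures a bounded, smooth, nonlinear functional of the entire function $h$. Smoothness in the Hilbert norm alone would not suffice [5].

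More generally, if $\mathrm{sfat}(\gamma)$ has order $\gamma^{-b}$ as $\gamma\to0$, then $q_n$ has order $n^{-\min(1/2,\,2/b)}$. The additional term in Theorem 3.2 thus has the parametric rate exactly when $b\le4$.

### 4.2 Classification and boosting

Let $S\subset\{\pm1\}^X$ have VC dimension $d_{\rm VC}$ and Littlestone dimension $d_{\rm L}$, and let $H=\mathrm{co}(S)$. Convex hulls do not change Rademacher averages. The bound $r_n\le C\sqrt{d_{\rm VC}/n}$ is classical [21], and Proposition 3.1(c) gives the converse.

The unnormalized sequential Rademacher average of $S$ on a tree of depth $d$ is at most $C\sqrt{d_{\rm L}d}$ [1]. On a tree that $\mathrm{co}(S)$ $\gamma$-shatters, it is at least $\gamma d$. Thus $\mathrm{sfat}(\gamma)\le Cd_{\rm L}/\gamma^2$, while $\mathrm{sfat}(1)\ge d_{\rm L}$. The two theorems give the following.

**Corollary 4.1** *For the convex hull of any binary dictionary, up to a factor $C\ln^Cn$,*

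$$
\mathcal E_n(\mathcal C(1,1))\approx\sqrt{\frac{\min(d_{\rm VC},n)}n},\qquad\quad
\mathcal E_n(\mathcal S(1,1))\approx\sqrt{\frac{\min(d_{\rm L},n)}n}.
$$

*If $d_{\rm L}=\infty$, then $\mathcal E_n(\mathcal S(1,1))\ge c/\ln n$.*

The stumps $\mathrm{sign}(x-\theta)$ on the real line have $d_{\rm VC}=1$ and $d_{\rm L}=\infty$. For this dictionary, excess risk $\varepsilon$ takes about $\varepsilon^{-2}$ observations with convex smooth losses. With nonconvex ones it takes at least $e^{c/\varepsilon}$.

Theorem 3.1 also gives a statistical guarantee for the algorithm of [22]. For a twice differentiable convex objective of curvature $M$, Theorem 3.1 of that paper bounds the optimization error after $k\ge1$ greedy steps by $8M/(k+3)$. Apply the algorithm to $P_nf$, with twice differentiable losses in $\mathcal C(L,M)$ and $M\ge L$. Its iterate $h_k$ satisfies

$$
E\,Pf(h_k)-\inf_{h\in\mathrm{co}(S)}Pf(h)\le\frac{8M}{k+3}+C\sqrt{\frac{LM\,d_{\rm VC}}n}\,\ln^{7/2}n .
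$$

The estimation term involves neither the number of steps nor the number of outputs.

For an example, let $h(z,y)$ score label $y$ on input $z$, let $y_0$ be the observed label, and take

$$
f(h)=\frac1A\ln\sum_y\pi(y)e^{Ah(z,y)}-h(z,y_0).
$$

This loss lies in $\mathcal C(2,A)$ for every label set and every choice of positive weights $\pi$.

Losses of this form also show that the factor $\sqrt M$ in our bound on $R_n$ is necessary. Let $H$ consist of the point indicators on $\{0,1\}^d$, where $d\le n$, so that $r_n\le n^{-1/2}$. Put $M=2d$ and

$$
f_t(u)=\frac1M\ln\sum_{x:\,x_t=1}e^{Mu(x)}\ \in\ \mathcal C(1,M).
$$

At the indicator of $x$, this is at least 1 if $x_t=1$ and at most $1/2$ otherwise. Proposition 3.1(c) gives $R_n(\mathcal C(1,M))\ge c\sqrt M\,r_n$.

### 4.3 Density estimation

Consider densities proportional to $e^{Ah}$ with respect to a probability measure $\pi$, where $h\in H$ and $A\ge2$. The negative log-likelihood of $x$, divided by $A$, is

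$$
\frac1A\ln\int e^{Ah}\,d\pi-h(x).
$$

This is a convex functional satisfying (1) with $L=2$ and $M=A$. Under the usual measurability conditions, maximum likelihood therefore has excess log loss at most $CA^{3/2}r_n\ln^{7/2}n$, on an arbitrary sample space.

If part of $x$ is hidden, the observed part follows a mixture model. The normalized loss becomes a difference of two such log-integrals. It is generally nonconvex, and it satisfies (1) with $L=2$ and $M=2A$. Theorem 3.2 bounds the excess log loss by $CA^2(r_n+q_n)\ln^Cn$.

## 5 Conclusion

For losses that are Lipschitz and smooth in the sup norm, with fixed constants, we have determined the minimax excess risk over every bounded class up to powers of $\ln n$. The number of outputs plays no role. Convex losses are as easy to learn as linear ones. Nonconvex losses can inspect the predictor adaptively, and the sequential dimension measures what this costs.

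We have not determined the best powers of $\ln n$. In particular, for dictionaries with finite VC dimension and infinite Littlestone dimension, we prove the lower bound $c/\ln n$ for nonconvex losses but no upper bound that tends to zero. Our nonconvex upper bound is statistical and does not provide an efficient algorithm.

## References

[1] N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor, and E. Yogev. Adversarial laws of large numbers and optimal regret in online classification. In *STOC*, 2021.

[2] N. Alon, M. Bun, R. Livni, M. Malliaris, and S. Moran. Private and online learnability are equivalent. *J. ACM*, 69(4), 2022.

[3] R. G. Bartle, N. Dunford, and J. Schwartz. Weak compactness and vector measures. *Canad. J. Math.*, 7, 1955.

[4] T. Burla and R. Livni. All ERMs can fail in stochastic convex optimization: lower bounds in linear dimension. arXiv:2602.08350, 2026.

[5] V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. In *NIPS*, 2016.

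[6] D. J. Foster and A. Rakhlin. $\ell_\infty$ vector contraction for Rademacher complexity. arXiv:1911.06468, 2019.

[7] T. González, C. Guzmán, and C. Paquette. Mirror descent algorithms with nearly dimension-independent rates for differentially-private stochastic saddle-point problems. arXiv:2403.02912, 2024.

[8] P. Hájek. Smooth functions on $c_0$. *Israel J. Math.*, 104, 1998.

[9] Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer, 2003.

[10] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[11] Y. Lei, Ü. Dogan, D.-X. Zhou, and M. Kloft. Data-dependent generalization bounds for multi-class classification. *IEEE Trans. Inform. Theory*, 65(5), 2019.

[12] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2, 1988.

[13] M. Malliaris and S. Shelah. Regularity lemmas for stable graphs. *Trans. Amer. Math. Soc.*, 366, 2014.

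[14] A. Maurer. A vector-contraction inequality for Rademacher complexities. In *ALT*, 2016.

[15] G. Pisier. Martingales with values in uniformly convex spaces. *Israel J. Math.*, 20, 1975.

[16] G. Pisier. Grothendieck's theorem, past and present. *Bull. Amer. Math. Soc.*, 49, 2012.

[17] A. Rakhlin, K. Sridharan, and A. Tewari. Sequential complexities and uniform martingale laws of large numbers. *Probab. Theory Related Fields*, 161, 2015.

[18] H. W. J. Reeve and A. Kabán. Optimistic bounds for multi-output prediction. arXiv:2002.09769, 2020.

[19] M. Rudelson and R. Vershynin. Combinatorics of random processes and sections of convex bodies. *Ann. of Math.*, 164, 2006.

[20] N. Srebro, K. Sridharan, and A. Tewari. Smoothness, low noise and fast rates. In *NIPS*, 2010.

[21] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[22] T. Zhang. A general greedy approximation algorithm with applications. In *NIPS*, 2001.
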